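\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb}

\def\D{\mathcal{D}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{frontmatter}

\title{Sharp Availability Bounds and Optimal Impulsive Repair of a Simple Reparable System with Prescribed Mean Repair Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far the availability of a simple reparable system can be raised by the choice of its repair time distribution when the mean repair time is prescribed. The system starts in good state, fails at a constant rate, and has independent, identically distributed repair times bounded by $l$. If $\rho$ is the product of the failure rate and the mean repair time, we prove that the availability at any time $t\ge l$ is at most $\exp(e^{-\rho}-1)$. With the classical lower bound $e^{-\rho}$, this gives the exact range over all such distributions and times. We then minimize the probability of failure mode at a final time $T$ over all distributions on $[0,T]$ with a given mean. The minimizer is unique and explicit. It consists of at most two impulses in the elapsed repair time, so no repair rate function is optimal. The upper bound extends to all standard $p$-functions. It also shows that replacing failed devices at given running times, which can lower the availability, never lowers it by as much as $1/e$, and this constant is sharp.
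\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}
A reparable system is usually rated by its steady-state availability, which depends on the repair process only through the mean repair time. The availability at a finite time depends on the whole repair time distribution, and it may oscillate. This paper determines how large it can be, and which repair policy makes it largest. We consider the model of Chung \cite{Chung} with one failure mode, in the form studied by Hu, Lai, Xu and Zheng \cite{HLXZ}:
\begin{align}
&\frac{dp_0(t)}{dt}=-\lambda p_0(t)+\int_0^l\mu_1(x)p_1(x,t)\,dx, \label{eq1}\\
&\frac{\partial p_1(x,t)}{\partial t}+\frac{\partial p_1(x,t)}{\partial x}=-\mu_1(x)p_1(x,t), \label{eq2}
\end{align}
with boundary and initial conditions
\begin{equation}
p_1(0,t)=\lambda p_0(t),\qquad p_0(0)=1,\qquad p_1(x,0)=0. \label{IC}
\end{equation}
Here the availability $p_0(t)$ is the probability that the device works at time $t$, and $p_1(x,t)$ is the density of failed devices whose repair has lasted a time $x\in[0,l]$, where $l<\infty$. The failure rate $\lambda>0$ is constant. The repair rate $\mu_1\ge0$ is locally integrable on $[0,l)$ and has infinite integral over $[0,l]$, so every repair ends by time $l$. We write $\tau$ for the mean repair time and set $\rho=\lambda\tau$.

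Xu, Yu and Zhu \cite{XYZ} proved well-posedness and asymptotic stability for this model, and Hu, Xu, Yu and Zhu \cite{HXYZ} proved exponential convergence. Hu \cite{Hu} treated the case $l<\infty$. The limit of $p_0(t)$ is $1/(1+\rho)$. In \cite{HLXZ} the probability of failure mode is reduced by impulses at given running times, and first-order necessary conditions are derived. The repair rate itself is the control in \cite{BHM,HL}, and Adu and Hu \cite{AH} studied controllability by repair rates that also depend on the running time. These problems are bilinear, and necessary conditions alone do not identify a global optimum.

The availability is also a $p$-function in the sense of Kingman \cite{Kingman}. In that theory the bound $p_0(t)\ge e^{-\rho}$ is due to Bloomfield \cite{Bloomfield}. Upper bounds have mostly been sought in terms of an earlier value $p_0(s)$. This is the Markov oscillation problem, which goes back to Davidson \cite{Davidson} and to Blackwell and Freedman \cite{BF} (cf.~\cite{DR,Griffeath,KingmanSurvey}). Davidson's example, which corresponds to a constant repair time, suggests the inequality $p_0(t)\le\exp(p_0(s)-1)$ for $s\le t$. We know of no sharp upper bound in terms of $\rho$ in this literature.

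Our main result is the upper bound in
\begin{equation}
e^{-\rho}\le p_0(t)\le \exp(e^{-\rho}-1),\qquad t\ge l, \label{main}
\end{equation}
together with its cases of equality. It holds for every repair time distribution on $[0,l]$ with mean $\tau$, and every value in the interval occurs for some such distribution and some $t\ge l$. For small $\rho$, the largest possible overshoot of the steady state after time $l$ is thus $\rho^3/6+O(\rho^4)$. For large $\rho$ the steady state tends to $0$, while the largest availability tends to $1/e$. A bound on the repair time is essential, since rare and very long repairs can produce any mean while hardly affecting a given finite time.

From \eqref{main} we obtain the global solution of a repair design problem with terminal cost. The optimal policy is impulsive, and its availability is the function in Davidson's example. The oscillation inequality above also follows, in Corollary \ref{cor}. Substituting the minimum of $p_0$ into that inequality would not give \eqref{main}: for nearly exponential repair times this minimum is close to $1/(1+\rho)$, not to $e^{-\rho}$.

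The proof writes $p_0$ as Bloomfield's lower bound plus one nonnegative term for each possible repair time, and maximizes these terms separately. We then cut off all repairs at a variable level. The resulting majorant satisfies a differential inequality in that level, and integration gives \eqref{main}.

Section \ref{sec:design} formulates the design problem and derives the representation of $p_0$. Section \ref{sec:bound} proves \eqref{main}. Section \ref{sec:exist} solves the design problem, and Section \ref{sec:impulse} adds the impulse controls of \cite{HLXZ}.

\section{Optimal Repair Design}
\label{sec:design}
Let $X$ be the repair time and let $G(x)=\mathbb P(X>x)$. For a repair rate $\mu_1$ we have $G(x)=\exp(-\int_0^x\mu_1)$ on $[0,l)$. Integrating \eqref{eq2} along characteristics gives $p_1(x,t)=\lambda G(x)p_0(t-x)$ for $x<t$, and $p_1(x,t)=0$ for $x>t$. Since total probability is conserved, $p=p_0$ satisfies
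\begin{equation}
p+h*p=1,\qquad h=\lambda G, \label{volterra}
\end{equation}
where $(f*g)(t)=\int_0^tf(t-z)g(z)\,dz$.

Equation \eqref{volterra} describes the availability for any distribution of $X$ on $[0,l]$. An atom at $x$ is an impulse in the elapsed repair time: a positive fraction of the devices still under repair is restored at age $x$. An atom at $0$ is an immediate replacement. For $0<\tau<l\le T$, let $U_{ad}$ be the set of all distributions on $[0,l]$ with mean $\tau$. The design problem is to minimize
\begin{equation}
J(G)=\frac12\Big|\int_0^lp_1(x,T)\,dx\Big|^2=\frac12\,(1-p(T))^2 \label{cost}
\end{equation}
over $U_{ad}$. This is the terminal term of the cost in \cite{HLXZ}. All admissible policies have the same steady-state availability.

Let $\nu$ be $\lambda$ times the distribution of $X$, restricted to $(0,l]$. Then $h(t)=\nu((t,\infty))$, and $\nu$ has total mass $q=h(0)\le\lambda$. Define
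\[
H(t)=\int_0^th(z)\,dz,\qquad w(t)=e^{-H(t)},\qquad k_x(z)=w(z)-w(z+x)\ge0.
\]
Note that $H$ is concave and that $H(t)=\rho$ for $t\ge l$. For a locally Lipschitz function $f$ on $[0,\infty)$, put
\begin{equation}
\D f(t)=f'(t)+h(t)f(t)+\int_{(0,t]}\big(f(t)-f(t-x)\big)\,\nu(dx). \label{D}
\end{equation}
If $f$ is extended by zero to negative arguments, then $(h*f)(t)=\int\!\int_{t-x}^tf(z)\,dz\,\nu(dx)$. Therefore
\begin{equation}
\D f(t)=f'(t)+qf(t)-\int f(t-x)\,\nu(dx)=(f+h*f)'(t)\quad\text{a.e.} \label{D2}
\end{equation}
The next theorem collects the elementary properties of the solution.

\begin{theorem}
\label{T1}
Equation \eqref{volterra} has a unique locally bounded solution. It is locally Lipschitz, $\D p=0$ a.e., and $e^{-qt}\le p(t)\le1$. If $k$ is continuous, then $p*k$ is continuously differentiable and $\D(p*k)=k$. Every locally Lipschitz $f$ satisfies
\begin{equation}
f=f(0)\,p+p*\D f. \label{green}
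\end{equation}
In particular,
\begin{equation}
p(t)=w(t)+\int_{(0,t]}(p*k_x)(t-x)\,\nu(dx)\ge w(t). \label{rep}
\end{equation}
\end{theorem}
\pf By Gronwall's inequality, $f+h*f=0$ implies $f=0$. Successive approximation gives a locally Lipschitz solution $y\ge1$ of
\[
y(t)=1+\int_0^t\int_{(0,s]}e^{qx}y(s-x)\,\nu(dx)\,ds.
\]
Then $p(t)=e^{-qt}y(t)$ satisfies $\D p=0$ and $p(0)=1$. By \eqref{D2} it solves \eqref{volterra}, and hence $p\le1$.

If $V=p*k$, then $V+h*V=1*k$. Since $V(0)=0$, the extension of $V$ by zero is continuous, so $h*V$ is continuously differentiable. For continuous $k$ the same is then true of $V$, and $\D V=k$. Both sides of \eqref{green} solve $g+h*g=f(0)+1*\D f$, so they are equal. Finally, $w'=-hw$ gives $\D w(t)=-\int_{(0,t]}k_x(t-x)\,\nu(dx)$, and \eqref{rep} is \eqref{green} with $f=w$. \epf

We also need continuity with respect to the kernel. Suppose that $h_n\to h$ in $L^1[0,T]$, that the solutions for $h_n$ satisfy $0\le p^{n}\le1$, and that $p$ is a bounded solution for $h$. Then
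\[
(p^n-p)+h*(p^n-p)=(h-h_n)*p^n.
\]
Choosing $\gamma\ge0$ with $\int_0^Te^{-\gamma t}h(t)\,dt\le1/2$, we obtain
\begin{equation}
\sup_{t\le T}e^{-\gamma t}|p^n(t)-p(t)|\le2\,\|h-h_n\|_{L^1[0,T]}\to0. \label{cont}
\end{equation}
This argument does not require $h$ to be bounded.

\section{A Sharp Upper Bound for the Availability}
\label{sec:bound}
In this section $X$ has any distribution on $[0,l]$ with $\rho>0$. Let $L\le l$ be the largest point of the support of $\nu$. Then $h>0$ on $[0,L)$, and $w=e^{-\rho}$ on $[L,\infty)$.

\begin{theorem}
\label{T2}
For every $t\ge L$,
\begin{equation}
e^{-\rho}\le p(t)\le\exp(e^{-\rho}-1). \label{bound}
\end{equation}
The upper bound is attained if and only if $\nu=q\delta_L$ and $qt=\rho+1-e^{-\rho}$.
\end{theorem}

We prepare the proof with three lemmas. For $0\le a\le L$ and $0<x\le L$, write $\bar x=\min\{x,a\}$ and define
\begin{equation}
k_x^a(z)=w(\min\{z,a\})-w(\min\{z+x,a\})
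=\int_0^{\bar x}(hw)(z+s)\,\mathbf 1_{\{z+s<a\}}\,ds. \label{ka}
\end{equation}
This is the kernel $k_x$ of the system in which every repair is cut off at age $a$. It vanishes for $z\ge a$, it equals $k_x(z)$ for $z+x\le a$, and $k_x^L=k_x$. Set
\[
V_x^a=p*k_x^a,\qquad N_x(a)=\max_{0\le v\le a}V_x^a(v),\qquad
Z(a)=w(a)+\int N_x(a)\,\nu(dx).
\]
We shall see that $p(t)\le Z(L)$ for $t\ge L$, and that $Z'\le-hwZ$ as long as $Z>1/e$. We use the primitives
\[
W(z)=\int_0^zw(s)\,ds,\qquad P(z)=\int_0^zp(s)\,ds.
\]

\begin{lemma}
\label{L1}
Let $0<a\le L$ and $0<x\le L$.
\begin{enumerate}
\item[(i)] $V_x^a(v)\le N_x(a)$ for all $v\ge0$. If the inequality is strict at $v=a$, it is strict for all $v\ge a$.
\item[(ii)] $0<N_x(a)\le W(\bar x)/e$.
\item[(iii)] If $a<L$ and $V_x^a(v)=N_x(a)$ with $v\le a$, then $N_x(a)\le\int_v^aw(z)\,dz$.
\end{enumerate}
\end{lemma}
\pf (i) Extend $V_x^a$ by zero and let $y=V_x^a-N_x(a)$, so that $y\le0$ on $(-\infty,a]$. For $v\ge a$ we have $\D V_x^a(v)=0$, that is, $y'(v)+qy(v)=\int y(v-s)\,\nu(ds)$. Hence
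\[
y(v)\le e^{-q(v-a)}y(a)+q\int_a^v\sup_{z\le s}y^+(z)\,ds,\qquad v\ge a.
\]
Gronwall's inequality gives $y^+=0$, and then $y(v)\le e^{-q(v-a)}y(a)$.

(ii) Positivity follows from $k_x^a(0)=1-w(\bar x)>0$. Let $\psi(\xi)=\xi e^{-\xi}$ for $0\le\xi\le1$ and $\psi(\xi)=1/e$ for $\xi\ge1$. This function is nondecreasing and continuously differentiable, and $\psi'(\xi)+\psi(\xi)\ge e^{-\xi}$. Fix $s\ge0$ and put $\phi(z)=\psi(H(z+s)-H(s))$. Since $\phi$ is nondecreasing and $h(z)\ge h(z+s)$, formula \eqref{D} gives
\[
\D\phi(z)\ge\phi'(z)+h(z+s)\phi(z)\ge\frac{(hw)(z+s)}{w(s)}\quad\text{a.e.}
\]
As $\phi(0)=0$ and $p\ge0$, it follows from \eqref{green} that
\[
p*\big[(hw)(\cdot+s)\big]\le w(s)\,\phi\le w(s)/e.
\]
Now integrate over $s\in[0,\bar x]$ and use \eqref{ka}.

(iii) By (i) and (ii), $v$ is an interior global maximum point of $V_x^a$ on $[0,\infty)$. In \eqref{D} the derivative vanishes at $v$ and the integral is nonnegative. Thus
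\[
h(v)N_x(a)\le\D V_x^a(v)=k_x^a(v)\le\int_v^ah(z)w(z)\,dz\le h(v)\int_v^aw(z)\,dz,
\]
and $h(v)>0$ because $v<L$. \epf

For fixed $a\in(0,L)$, let $v_x\in[0,a]$ be the smallest maximum point of $V_x^a$. Since $V_x^a(v)$ is jointly continuous in $(x,v)$, the map $x\mapsto v_x$ is lower semicontinuous, hence measurable. Define
\[
r_x=(v_x+\bar x-a)^+\in[0,\bar x],\qquad Y(a)=\int P(r_x)\,\nu(dx).
\]

\begin{lemma}
\label{L2}
The function $Z$ is Lipschitz on $[0,L]$, $Z(0)=1$, and
\[
Z'(a)\le-h(a)w(a)\,\big(1-Y(a)\big)\quad\text{for a.e. }a\in(0,L).
\]
\end{lemma}
\pf We have $k_x^0=0$, so $Z(0)=1$. Let $0\le a'<a\le L$. By \eqref{ka},
\begin{equation}
V_x^a(v)-V_x^{a'}(v)=\int_{a'}^a(hw)(c)\int_0^vp(v-z)\,\mathbf 1_{\{c-x<z<c\}}\,dz\,dc. \label{diff}
\end{equation}
The inner integral lies between $0$ and $L$. By Lemma \ref{L1}(i), both $N_x(a)$ and $N_x(a')$ are maxima over all $v\ge0$. Hence $0\le N_x(a)-N_x(a')\le L\,(w(a')-w(a))$, and $Z$ is Lipschitz.

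Now let $a<L$ and take $v=v_x$, the maximum point for the level $a$. Since $(c-x)^+\ge a-\bar x-(a-c)$ and $p\le1$, the inner integral in \eqref{diff} is at most $P(r_x)+a-a'$. Therefore
\[
N_x(a)-N_x(a')\le V_x^a(v_x)-V_x^{a'}(v_x)\le\big(w(a')-w(a)\big)\big(P(r_x)+a-a'\big).
\]
Integration with respect to $\nu$ yields
\[
Z(a)-Z(a')\le-\big(w(a')-w(a)\big)\big(1-Y(a)-q(a-a')\big).
\]
Divide by $a-a'$ and let $a'\uparrow a$ at a point where $Z$ is differentiable and $h$ is continuous. \epf

The next lemma is the main step.

\begin{lemma}
\label{L3}
If $0<a<L$ and $Z(a)>1/e$, then $Y(a)\le1-Z(a)$. The inequality is strict if $\nu((0,a))>0$.
\end{lemma}
\pf We omit the argument $a$ from $N_x$, $Y$ and $Z$. Let $\eta(z)=\nu(\{x:r_x>z\})$. This function is nonincreasing. Since $r_x\le\bar x$, it satisfies $\eta\le h$ and vanishes on $[a,\infty)$. Fubini's theorem gives
\begin{equation}
\begin{gathered}
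Y=\int_0^a\eta p\,dz,\qquad \int_0^a\eta w\,dz=\int W(r_x)\,\nu(dx),\\
1-w(a)=\int_0^ahw\,dz=\int W(\bar x)\,\nu(dx).
\end{gathered} \label{fubini}
\end{equation}
For $t\le a$ we may replace $k_x$ by $k_x^a$ in \eqref{rep}. Inserting the result in the first identity, we find
\begin{equation}
Y=\int\big(W(r_x)+g_x\big)\,\nu(dx),\qquad
g_x=\int_0^{a-\bar x}\eta(z+\bar x)\,V_x^a(z)\,dz. \label{Y}
\end{equation}
Let $\theta$ be the largest number in $(0,1]$ with $\theta Y\le1-1/e$. We claim that
\begin{equation}
\theta\big(W(r_x)+g_x\big)+N_x\le W(\bar x)\qquad\text{for all }x\in(0,L]. \label{claim}
\end{equation}

Suppose first that $r_x>0$. Put $\varepsilon=a-\bar x$ and $d=H(a)-H(\bar x)$, so that $v_x=r_x+\varepsilon$. From $\eta\le h$ we get $g_x\le dN_x$. By concavity, $H(z+\varepsilon)-H(z)\ge d$ for $z\le\bar x$, that is, $w(z)\ge e^dw(z+\varepsilon)$. With Lemma \ref{L1}(iii) this gives
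\begin{equation}
W(\bar x)-W(r_x)\ge e^d\int_{v_x}^aw(z)\,dz\ge e^dN_x\ge(1+d)N_x\ge N_x+g_x, \label{case1}
\end{equation}
which implies \eqref{claim}.

Suppose next that $r_x=0$. Since $\eta$ is nonincreasing,
\[
g_x=\int_0^\infty k_x^a(s)\int_0^\infty\eta(z+s+\bar x)\,p(z)\,dz\,ds\le Y\int_0^\infty k_x^a(s)\,ds.
\]
By \eqref{ka}, the last integral equals $\int_0^{\bar x}(w(s)-w(a))\,ds$, which is at most $W(\bar x)$. Lemma \ref{L1}(ii) now gives
\begin{equation}
\theta g_x+N_x\le(\theta Y+1/e)\,W(\bar x)\le W(\bar x). \label{case2}
\end{equation}
This proves \eqref{claim}.

Integrating \eqref{claim} with respect to $\nu$ and using \eqref{fubini}--\eqref{Y}, we obtain
\[
\theta Y\le1-Z<1-1/e.
\]
By the choice of $\theta$ this forces $\theta=1$. Hence $Y\le1-Z$ and $Y<1-1/e$. Finally, \eqref{claim} is strict for every $x<a$. Indeed, in \eqref{case1} we then have $d>0$ and $N_x>0$, and in \eqref{case2} we have $Y+1/e<1$. The last assertion follows. \epf

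\noindent\textbf{Proof of Theorem \ref{T2}.}
The lower bound is contained in \eqref{rep}. The same formula and Lemma \ref{L1}(i) give
\begin{equation}
p(t)=e^{-\rho}+\int V_x^L(t-x)\,\nu(dx)\le Z(L),\qquad t\ge L. \label{pZ}
\end{equation}
Let $\Phi(a)=Z(a)\,e^{1-w(a)}$, so that $\Phi(0)=1$. By Lemmas \ref{L2} and \ref{L3},
\begin{equation}
\Phi'\le-hw\,e^{1-w}\,(1-Y-Z)\le0\quad\text{a.e. on }\{Z>1/e\}. \label{Phi}
\end{equation}
Note also that $\Phi(a)\ge1$ implies $Z(a)\ge e^{w(a)-1}>1/e$.

Suppose that $\Phi(L)\ge1$. Let $a_0$ be the infimum of all $a\ge0$ such that $Z>1/e$ on $[a,L]$. By \eqref{Phi} we have $\Phi(a_0)\ge\Phi(L)\ge1$. Hence $Z(a_0)>1/e$, and $a_0=0$ by continuity. Thus $\Phi$ is nonincreasing on $[0,L]$, and so it is identically $1$. The strict inequality in Lemma \ref{L3} then shows that $\nu((0,a))=0$ for a.e. $a<L$, which means that $\nu=q\delta_L$. Consequently
\[
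Z(L)\le\exp(e^{-\rho}-1),
\]
with strict inequality unless $\nu=q\delta_L$. Together with \eqref{pZ} this proves \eqref{bound}.

It remains to examine $\nu=q\delta_L$, for which $qL=\rho$. Solving $\D p=0$ gives $p(t)=e^{-qt}$ on $[0,L]$ and
\begin{equation}
p(L+v)=e^{-qv}\big(e^{-\rho}+qv\big),\qquad0\le v\le L. \label{atom}
\end{equation}
The right side has a unique maximum at $qv=1-e^{-\rho}<\rho$, with value $\exp(e^{-\rho}-1)$. Since $p(L+v)=e^{-\rho}+qV_L^L(v)$, Lemma \ref{L1}(i) shows that this value is not reached for $v\ge L$. \epf

For given $\lambda$, $\tau$ and $l$, take $X=l$ with probability $\tau/l$ and $X=0$ otherwise. By \eqref{atom}, $p(t)$ then takes every value in $[e^{-\rho},\exp(e^{-\rho}-1)]$ for $t\ge l$. So \eqref{main} is the exact range.

The theorem extends to all times and to more general kernels.

\begin{corollary}
\label{cor}
Let $h\ge0$ be nonincreasing on $(0,\infty)$ and integrable near $0$, and let $p$ be the continuous solution of $p+h*p=1$. Then
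\begin{equation}
e^{-H(t)}\le p(t)\le\exp\big(e^{-H(t)}-1\big),\qquad t\ge0. \label{general}
\end{equation}
If $\tilde p$ corresponds to a second such kernel and $\tilde H(s)\le H(t)$, then $p(t)\le\exp(\tilde p(s)-1)$. In particular, $p(t)\le\exp(p(s)-1)$ for $s\le t$.
\end{corollary}
\pf We may take $h$ right continuous and assume $H(t)>0$. The kernel $h_n=\min\{h,n\}\mathbf 1_{[0,t)}$ comes from the failure rate $n$ and a repair time distribution on $[0,t]$. Apply Theorem \ref{T2} to it at time $t$, and let $n\to\infty$ by \eqref{cont}. For the second assertion, use $e^{-H(t)}\le e^{-\tilde H(s)}\le\tilde p(s)$. \epf

The functions $p$ in Corollary \ref{cor} are exactly the standard $p$-functions \cite[Chapter 3]{Kingman}. They include the diagonal transition probabilities of all standard Markov chains on a countable state space. They also include the availability of Chung's device with several failure modes, for which $h=\sum_j\lambda_jG_j$.

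\section{Existence and Uniqueness of an Optimal Solution}
\label{sec:exist}
We return to problem \eqref{cost}. Set
\[
\omega=\min\{1-e^{-\rho},\ \lambda T-\rho\},\qquad
x^*=\frac{\rho T}{\rho+\omega},\qquad A^*=e^{-\omega}\big(e^{-\rho}+\omega\big).
\]
Then $\tau\le x^*<T$. Let $G^*$ be the policy given by
\[
\mathbb P(X=x^*)=\frac{\tau}{x^*},\qquad \mathbb P(X=0)=1-\frac{\tau}{x^*}.
\]
If $\lambda T\le\rho+1-e^{-\rho}$, this is the constant repair time $\tau$. For larger $T$, it replaces a fixed fraction of the failed devices at once and restores all others at age $x^*$.

\begin{theorem}
\label{T3}
Let $0<\tau<l\le T$. Every policy in $U_{ad}$ satisfies $p(T)\le A^*$. Suppose moreover that $x^*\le l$, which always holds if $l=T$. Then $G^*$ is the unique solution of problem \eqref{cost}, and
\[
\min_{U_{ad}}J=\tfrac12(1-A^*)^2.
\]
Over the admissible policies given by repair rates $\mu_1$, the infimum of $J$ has the same value and is not attained.
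\end{theorem}
\pf For $G^*$ we have $\nu=q\delta_{x^*}$ with $q=(\rho+\omega)/T$, and $q(T-x^*)=\omega<\rho$. Thus \eqref{atom} gives $p(T)=A^*$.

If $\omega=1-e^{-\rho}$, then $A^*=\exp(e^{-\rho}-1)$, and the inequality is Theorem \ref{T2}. Equality requires $\nu=q\delta_L$ with $qT=\rho+\omega$ and $qL=\rho$. These conditions characterize $G^*$.

Now let $\omega=\lambda T-\rho<1-e^{-\rho}$, and put $T'=(\rho+1-e^{-\rho})/\lambda>T$. For $t\ge T$, the equation $\D p=0$ reads $p'(t)+\lambda p(t)=\lambda\,\mathbb E\,p(t-X)$. The bound $p(z)\ge e^{-\lambda z}$ and Jensen's inequality give
\[
\big(e^{\lambda t}p(t)\big)'\ge\lambda\,\mathbb E\,e^{\lambda X}\ge\lambda e^{\rho},
\]
and the last inequality is strict unless $X$ is constant. Integrating over $[T,T']$ and applying Theorem \ref{T2} at $T'$, we get
\[
e^{\lambda T}p(T)\le e^{\lambda T'}\exp(e^{-\rho}-1)-\lambda(T'-T)e^{\rho}
=e^{\rho}\big(e^{-\rho}+\omega\big).
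\]
Hence $p(T)\le A^*$, with equality only for $X=\tau$, which is $G^*$.

For the last assertion, let $X^*$ have the distribution of $G^*$. Choose an independent $X'$ with mean $\tau$ and a positive density on $(0,l)$. Let $X_\epsilon$ equal $(1-\epsilon)X^*+\epsilon X'$ with probability $1-\epsilon$, and $X'$ otherwise. Then $X_\epsilon$ has mean $\tau$ and a positive density on $(0,l)$, so it is given by a repair rate. As $\epsilon\to0$, its survival function tends to $G^*$ in $L^1$, and $J$ tends to $J(G^*)$ by \eqref{cont}. Since $G^*$ has no density, uniqueness shows that no repair rate attains this value. \epf

\section{Impulse Controls at Given Running Times}
\label{sec:impulse}
We finally add the preventive maintenance of \cite{HLXZ}. At given times $0\le t_1<\dots<t_N\le T$, a failed device with elapsed repair time $x$ is replaced with probability $b_i(x)\in[0,1]$. Let $p^b(T)$ be the availability at time $T$, evaluated after any impulse at $T$, and let $p(T)$ be its value without impulses. The expected number of these replacements is
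\[
R=\sum_{i=1}^N\int_0^lb_i(x)\,p_1(x,t_i^-)\,dx,
\]
where $p_1$ is now the controlled density. A device that is replaced early may fail again at an unfavorable moment, so $p^b(T)$ can be smaller than $p(T)$. The following theorem gives the largest possible loss and the best possible outcome.

\begin{theorem}
\label{T4}
(i) For every repair time distribution on $[0,l]$, every $T>0$ and every impulse control,
\[
p^b(T)\ge1+\log p(T),\qquad p(T)-p^b(T)<1/e.
\]
Equality can occur in the first estimate, and the constant $1/e$ cannot be lowered.

(ii) Let $0<\tau<l\le T$, $x^*\le l$ and $B\ge0$. The maximum of $p^b(T)$ over all policies in $U_{ad}$, all impulse times and all impulse controls with $R\le B$ is $\min\{1,A^*+B\}$.
\end{theorem}
\pf Construct both systems from one Poisson process of rate $\lambda$, whose points $s_j$ carry independent repair times $X_j$. A point causes a failure if the device is working at that moment.

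(i) The controlled device can be down at time $T$ only if $s_j\le T<s_j+X_j$ for some $j$. The number of such points is Poisson with mean $H(T)$. Hence $p^b(T)\ge m$, where $m=e^{-H(T)}$. On the other hand, $p(T)\le e^{m-1}$ by \eqref{general}. Both estimates follow, since $e^{m-1}-m<1/e$ for $0<m\le1$.

For sharpness, take $X=\tau$ and $\lambda T=\rho+1-e^{-\rho}$, and apply a single impulse $b_1=1$ at time $T-\tau$. Then $p(T)=\exp(e^{-\rho}-1)$, while $p^b(T)=p(\tau)=e^{-\rho}$. This is equality in the first estimate, and the difference tends to $1/e$ as $\rho\to\infty$.

(ii) The two systems agree unless an impulse replaces the device, and this has probability at most $R$. Thus $p^b(T)\le p(T)+R\le A^*+B$ by Theorem \ref{T3}. The stated maximum is attained by $G^*$ with a single impulse $b_1=\min\{1,B/(1-A^*)\}$ at time $T$. \epf

\section{Conclusion}
For a simple reparable system with prescribed mean repair time, the availability after the maximal repair time has the exact range $[e^{-\rho},\exp(e^{-\rho}-1)]$. When repairs may last until age $x^*$, the probability of failure mode at time $T$ has a unique minimizing policy, and that policy is impulsive. Two questions are not settled here. If $l<x^*$, the bound $A^*$ remains valid but is not attained, and we do not know the optimal policy. We also do not know the optimal policy when the running cost of \cite{HLXZ} is added to \eqref{cost}.

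\end{document}
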